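\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of Departing from Uncoded Transmission of a
  Gaussian Source over the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  When $n$ samples of a Gaussian source are sent over $n$ uses of an
  average-power limited Gaussian channel, uncoded transmission attains
  the least mean squared error exactly. It is the endpoint of a
  continuum of superposition schemes that attain this error as
  $n\to\infty$. We ask what it costs to leave the endpoint. For unit
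  source and noise variances and a fixed power $P$, we show that among
  all encoders whose nonlinear part carries a fixed fraction $\nu>0$
  of the allowed power, the least excess distortion is asymptotic to
  $2\nu(1+P)^{-2}(\ln n)/n$. It is attained by multiplying the whole
  block by one source-dependent sign and, up to a fixed orthogonal map
  and a vanishing error per sample, in no other way. We also show that
  an encoder whose excess distortion is $o(\sqrt{(\ln n)/n})$ is, with
  high probability, close to uncoded transmission preceded by one of
  subexponentially many orthogonal maps. Consequently, superposition
  with a quantizer of fixed positive rate below capacity has an excess
  of order at least $\sqrt{(\ln n)/n}$, whatever the quantizer.
  Suitable quantizers attain this order.
\end{abstract}

\section{Introduction}

With one channel use per sample, a memoryless Gaussian source can be
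sent over an average-power limited additive white Gaussian noise
channel with the least possible mean squared error simply by scaling
it \cite{goblick}. Bross, Lapidoth and Tinguely \cite{blt} showed that
a suitable linear combination of the source and of its vector
quantization, at any fixed rate below capacity, is also optimal as the
blocklength $n$ tends to infinity. (See \cite{tian} and \cite{wilson}
for related families.) The limit hides a difference between the
members of this continuum: the uncoded endpoint is optimal at every
$n$, whereas the others are only claimed to be optimal asymptotically.
How close to the optimum can an encoder come at blocklength $n$
without being nearly linear?

We shall show that, at a fixed signal-to-noise ratio, there are two
thresholds. An excess distortion of $o((\ln n)/n)$ forces the encoder
to be asymptotically linear, and on the scale $(\ln n)/n$ we determine
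the exact trade-off between distortion and nonlinearity, together with
the encoders that attain it. An excess of $o(\sqrt{(\ln n)/n})$ still
forces the encoder to be asymptotically uncoded, apart from a
zero-rate choice of an orthogonal map. The superposition schemes of
positive rate first appear at the order $\sqrt{(\ln n)/n}$.

The matching conditions of Gastpar, Rimoldi and Vetterli
\cite{gastpar}, and the linearity conditions of Akyol et al.\
\cite{akyol}, concern exactly optimal mappings. Here the mappings are
only nearly optimal, and their dimension grows. Kostina and Verd\'u
\cite{kostina} study coded and uncoded transmission at finite
blocklength, but under the excess-distortion probability. The closest
work we know is by Kochman, Ordentlich and Polyanskiy \cite{kop}, who
prove an $\Omega(n^{-1/2})$ gap in expected distortion for a binary
source and channel with bandwidth expansion. In our setting the
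smallest gap is zero, and the question is what a small gap implies
about the encoder. We borrow their observation that a good code must
also work at nearby noise levels. We also use the auxiliary noisy copy
of the source of Reznic, Feder and Zamir \cite{rfz}, and the
perturbation of the F\"ollmer drift due to Eldan and Lee
\cite{eldanlee} and Lehec \cite{lehec16}.

\section{Some Definitions and the Results}

The source sequence $\vect S$ and the noise $\vect Z$ are independent
standard Gaussian vectors in $\Reals^n$, and $P>0$ is fixed. (For
source variance $\sigma^2$ and noise variance $N$, replace $P$ by
$P/N$ and multiply all distortions by $\sigma^2$.) An \emph{encoder}
is a measurable map $f\colon\Reals^n\to\Reals^n$ satisfying
$\E\|f(\vect S)\|^2\le nP$. The channel input and output are
\begin{equation*}
  \vect X=f(\vect S),\qquad \vect Y=\vect X+\vect Z .
\end{equation*}
The best reconstruction is
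$\phi(\vect Y)=\E[\vect S\,|\,\vect Y]$, and its distortion satisfies
\begin{equation*}
  d(f)\triangleq\frac1n\E\|\vect S-\phi(\vect Y)\|^2
  \;\ge\; D^*\triangleq\frac1{1+P}.
\end{equation*}
Equality holds for $f(\vect s)=\sqrt P\,O\vect s$ with any orthogonal
matrix $O$. We call $d(f)-D^*$ the \emph{excess distortion}. The
\emph{nonlinearity} of $f$ is
\begin{equation*}
  \nu(f)\triangleq\frac1{nP}\min_{H\in\Reals^{n\times n}}
  \E\|f(\vect S)-H\vect S\|^2\in[0,1].
\end{equation*}

Let $0<\rho<\frac12\log_2(1+P)$. We call $\{f_n\}$ a
\emph{rate-$\rho$ superposition sequence} if
\begin{equation*}
  f_n(\vect s)=\alpha_n\vect s+\beta_n q_n(\vect s),
\end{equation*}
where the quantizer $q_n$ is any map taking at most $2^{n(\rho+o(1))}$
values, and where the coefficients converge to those of \cite{blt}:
\begin{equation*}
  \alpha_n\to\alpha=\sqrt{1+P-2^{2\rho}},\qquad
  \beta_n\to\sqrt{1+P}-\alpha .
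\end{equation*}

We write $\lambda_n=\sqrt{(\ln n)/n}$. The norm $\|\cdot\|$ of a
matrix is its Frobenius norm, and information is measured in nats. The
letter $K$ denotes constants that do not depend on $n$ and may change
from line to line.

\begin{theorem}\label{thm:main}
  Let $0\le\nu\le1$.
  \begin{enumerate}
  \item[(a)] There are encoders $f_n$ such that
    \begin{equation}\label{eq:extremal}
      \nu(f_n)\to\nu\quad\text{and}\quad
      \frac n{\ln n}\bigl(d(f_n)-D^*\bigr)\to\frac{2\nu}{(1+P)^2}.
    \end{equation}
  \item[(b)] Every sequence of encoders with
    $\varliminf\nu(f_n)\ge\nu$ satisfies
    \begin{equation*}
      \varliminf_{n\to\infty}\frac n{\ln n}\bigl(d(f_n)-D^*\bigr)
      \ge\frac{2\nu}{(1+P)^2}.
    \end{equation*}
  \item[(c)] If \eqref{eq:extremal} holds, then there are orthogonal
    matrices $O^{(n)}$ and maps $J_n\colon\Reals^n\to\{-1,1\}$ such
    that
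    \begin{equation*}
      \E\bigl\|f_n(\vect S)-\sqrt P\,J_n(\vect S)\,O^{(n)}\vect S
      \bigr\|^2=o(n).
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:list}
  There is a constant $K$, depending only on $P$, with the following
  property. Let $n\ge2$, let $f$ be an encoder, and put
  \begin{equation*}
    \epsilon=\max\Bigl\{\frac{d(f)-D^*}{\lambda_n},\,n^{-1/20}\Bigr\},
    \qquad \eta=\epsilon^{1/16}.
  \end{equation*}
  Then there is a list $\{O_m\}$ of at most $e^{\eta n}$ orthogonal
  matrices such that
  \begin{equation}\label{eq:list}
    \Pr\Bigl[\min_m\|f(\vect S)-\sqrt P\,O_m\vect S\|^2>\eta nP\Bigr]
    \le K\eta .
  \end{equation}
\end{theorem}

\begin{theorem}\label{thm:super}
  Let $0<\rho<\frac12\log_2(1+P)$. Every rate-$\rho$ superposition
  sequence satisfies $\varliminf(d(f_n)-D^*)/\lambda_n>0$, and some
  such sequence satisfies $d(f_n)-D^*=O(\lambda_n)$.
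\end{theorem}

We have not optimized the exponents in Theorem~\ref{thm:list}. Its
scale $\lambda_n$, however, cannot be enlarged, as the proof of
Theorem~\ref{thm:super} will show.

\section{The Proposed Schemes}

\subsection{One coded sign}

The first scheme codes a single bit and lets it multiply the uncoded
signal. Write $\vect S=(S_1,\tilde{\vect S})$. Let $J\in\{-1,1\}$ be a
function of $S_1$ with mean $\bar J=\sqrt{1-\nu}$, so that its
variance is $\nu$. For large $n$ we transmit
\begin{equation*}
  \vect X=\bigl(\sqrt{2\ln n}\,(J-\bar J),\;
  \sqrt{P'}\,J\tilde{\vect S}\bigr),\qquad
  P'=\frac{nP-2\nu\ln n}{n-1},
\end{equation*}
which meets the power constraint. The first coordinate has energy
$o(n)$, the vector $\bar J\tilde{\vect S}$ is linear in $\vect S$, and
$(J-\bar J)\tilde{\vect S}$ is uncorrelated with $\vect S$. Hence
$\nu(f_n)\to\nu$.

The receiver guesses $J$ from $Y_1$ by the midpoint rule. The guess
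$\hat J$ is wrong with probability at most $1/n$, independently of
$\tilde{\vect S}$ and of the remaining noise samples. The receiver
estimates $S_1$ by zero and $S_i$, for $i\ge2$, by
$\hat J\sqrt{P'}\,Y_i/(1+P')$. The latter has mean squared error
$1/(1+P')$ when the guess is right and at most $4$ when it is wrong.
Thus
\begin{equation*}
  d(f_n)\le\frac1{1+P'}+\frac5n
  =D^*+\frac{2\nu}{(1+P)^2}\,\frac{\ln n}n+O(1/n).
\end{equation*}
Together with part~(b), this proves Theorem~\ref{thm:main}(a).

\subsection{Superposition with excess distortion $O(\lambda_n)$}

The second scheme is that of \cite{blt}, with a small back-off and
with a Poisson codebook in place of the spherical one. (For Poisson
codebooks in coding theorems see, e.g., \cite{li}.) Put
$\Delta=2^{-2\rho}$ and $\zeta=\Delta/(1-\Delta)$. Draw a homogeneous
Poisson process in $\Reals^n$ that has, on average, one point in a
ball of squared radius $n\zeta$. Call a point \emph{admissible} if its
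squared norm is at most $n(1+\zeta)(1+n^{-1/4})$. The expected number
of admissible points is $2^{n(\rho+o(1))}$.

Let $\vect T$ be the point of the process nearest to $\vect S$. The
quantizer's output $\vect U$ is $(1-\Delta)\vect T$ if $\vect T$ is
admissible and $\vect 0$ otherwise. We set $\tau=c\lambda_n$, with a
large constant $c$, and choose
\begin{equation*}
  \alpha_n=\sqrt{1+P-\Delta^{-1}-2\tau},\qquad
  \alpha_n+\beta_n=\sqrt{1+P-\tau}.
\end{equation*}

Averaged over the process, $\vect S$, $\vect T-\vect S$ and $\vect Z$
are independent, and
$\Pr[\|\vect T-\vect S\|^2>n\zeta x]=\exp(-x^{n/2})$. By this formula
and the Gaussian and chi-square tail bounds, outside an event of
probability $O(n^{-2})$ their Gram matrix divided by $n$ is
$\diag(1,\zeta,1)+O(\lambda_n)$. Call such an outcome typical. For a
typical outcome and large $n$, the point $\vect T$ is admissible, and
the normalized Gram matrix of $(\vect U,\vect S-\vect U,\vect Z)$ is
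$\diag(1-\Delta,\Delta,1)+O(\lambda_n)$. Since
$\vect X=(\alpha_n+\beta_n)\vect U+\alpha_n(\vect S-\vect U)$, we then
have
\begin{align*}
  \frac1n\|\vect X\|^2&=P-(1+\Delta)\tau+O(\lambda_n),\\
  \frac1n\|\vect T-b_n\vect Y\|^2
  &=\zeta\,\frac{1+P-2\tau}{1+P-(1+\Delta)\tau}+O(\lambda_n),
\end{align*}
where $b_n$ is the least-squares coefficient computed from the
diagonal Gram matrix. For large $n$ the implied constants do not
depend on $c$. We can thus fix $c$ so that the two right-hand sides
are at most $P-\lambda_n$ and $\zeta(1-\lambda_n)$.

The receiver finds the admissible point $\hat{\vect T}$ nearest to
$b_n\vect Y$ (or takes $\vect 0$ if there is none). Given
$(\vect S,\vect T,\vect Z)$, the other points form a Poisson process
of no larger intensity. So, for a typical outcome,
$\hat{\vect T}\ne\vect T$ has probability at most
$(1-\lambda_n)^{n/2}=O(n^{-2})$. With
$\hat{\vect U}=(1-\Delta)\hat{\vect T}$, the reconstruction is
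\begin{equation*}
  \hat{\vect U}+\frac{\alpha_n\Delta}{1+\alpha_n^2\Delta}
  \bigl(\vect Y-(\alpha_n+\beta_n)\hat{\vect U}\bigr).
\end{equation*}
If the outcome is typical and $\hat{\vect T}=\vect T$, its normalized
squared error is $1/(1+P-2\tau)+O(\lambda_n)=D^*+O(\lambda_n)$.

By Markov's inequality, some realization of the process has at most
$2^{n(\rho+o(1))}$ admissible points and gives probability $O(n^{-2})$
to an atypical outcome or a decoding error. Fix such a realization.
The input energy and the squared error never exceed
$K(n+\|\vect S\|^2+\|\vect Z\|^2)$, so by the Cauchy--Schwarz
inequality these events add $O(1/n)$ to the power and to the
distortion. This proves the second assertion of
Theorem~\ref{thm:super}.

\section{Nearly Optimal Encoders Are Piecewise Uncoded}

In this section we prove Theorem~\ref{thm:list} and complete the proof
of Theorem~\ref{thm:super}. Let $Q$ be the law
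$\mathcal N(\vect 0,(1+P)I)$, and measure the excess distortion by
\begin{equation*}
  \delta\triangleq\frac n2\Bigl(\frac{d(f)}{D^*}-1\Bigr).
\end{equation*}
We begin with the slack in Shannon's converse; compare \cite{pv} for
channel codes.

\begin{lemma}\label{lem:slack}
  Every encoder satisfies $D(P_{\vect Y}\|Q)\le\delta$ and, for
  $0<r\le1$,
  \begin{equation*}
    \Pr\bigl[\|\vect S-\phi(\vect Y)\|^2>nD^*(1+r)\bigr]
    \le\frac{8(\delta+1)}{nr^2}.
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
  Let $\tilde Q$ be the law under which $\vect Y\sim Q$ and, given
  $\vect Y$, the source is $\mathcal N(\phi(\vect Y),D^*I)$. Because
  $(1+P)D^*=1$, the normalizing constants cancel and
  \begin{equation*}
    D(P_{\vect S\vect Y}\|\tilde Q)=\frac12\E\Bigl[
    \frac{\|\vect Y\|^2}{1+P}+\frac{\|\vect S-\phi(\vect Y)\|^2}{D^*}
    -\|\vect S\|^2-\|\vect Z\|^2\Bigr]\le\delta .
  \end{equation*}
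  Data processing gives the first claim. It also gives
  $\Pr[\mathcal E]\ln(1/\tilde Q(\mathcal E))\le\delta+\ln2$ for every
  event $\mathcal E$. For the event in the second claim, the
  chi-square tail bound gives $\tilde Q(\mathcal E)\le e^{-nr^2/8}$.
\end{IEEEproof}

In proving Theorem~\ref{thm:list}, all constants depend only on $P$.
We may assume that $\epsilon$ is below a small such constant, since
otherwise \eqref{eq:list} holds trivially for a large $K$. In
particular, $n$ is large and $\delta\le K\sqrt{n\ln n}$.

\subsection{A slightly noisier channel}

Put $\vect V=\vect X/\sqrt P$. For $t,u\ge0$ define
\begin{equation*}
  \vect Y_t=\sqrt t\,\vect V+\vect Z,\qquad
  \vect W_u=\sqrt u\,\vect S+\vect Z',
\end{equation*}
where $\vect Z'$ is a further independent standard Gaussian vector.
Let $d_t$ be the least distortion in estimating $\vect S$ from
$\vect Y_t$, so that $d_P=d(f)$. Let $\gamma=\lambda_n/2$ and
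$u_0=P\gamma/(1+\gamma)$. We claim that
\begin{equation}\label{eq:noisier}
  d_{P-u_0}\le D^*+K\epsilon .
\end{equation}

Indeed,
$\sqrt{1+\gamma}\,\vect Y_{P-u_0}=\vect X+\sqrt{1+\gamma}\,\vect Z$,
and we feed this vector to $\phi$. The likelihood ratio of the
enlarged noise to the original noise has second moment
$(1-\gamma^2)^{-n/2}\le n^{1/4}$. Take $r=n^{-1/20}$ in
Lemma~\ref{lem:slack}. By the Cauchy--Schwarz inequality, the squared
error now exceeds $nD^*(1+r)$ with probability at most
\begin{equation*}
  \bigl(n^{1/4}\cdot Kn^{-2/5}\sqrt{\ln n}\bigr)^{1/2}\le Kn^{-1/20}.
\end{equation*}
Project the estimate onto the centered ball of radius $2\sqrt n$. When
$\vect S$ lies in this ball, the squared error does not increase and
is at most $16n$. The remaining event contributes an exponentially
small amount. This proves \eqref{eq:noisier}.

\subsection{Extrapolating to low signal-to-noise ratios}

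Define
\begin{equation*}
  F(t,u)=\frac2n I(\vect S;\vect Y_t,\vect W_u).
\end{equation*}
Then $F$ is continuous on $[0,\infty)^2$, $F(0,u)=\ln(1+u)$, and
\begin{equation}\label{eq:Fbounds}
  \ln(1/d_t+u)\le F(t,u)\le\ln(1+t)+\ln(1+ud_t).
\end{equation}
The upper bound follows from the chain rule and the maximum-entropy
property of the Gaussian. The lower bound is the rate-distortion
bound, since a linear combination of $\E[\vect S|\vect Y_t]$ and
$\vect W_u$ has distortion $1/(1/d_t+u)$.

We use the following identities \cite{gsv}, \cite[Sec.~IV]{payaro}.
Suppose the components of a square-integrable random vector are
observed in independent standard Gaussian noises with gains
$\sqrt{t_i}>0$. Let $\Sigma$ be its conditional covariance matrix
given the observation. Then the mutual information has first
derivatives $\frac12\E\Sigma_{ii}$ and second derivatives
$-\frac12\E\Sigma_{ij}^2$ with respect to the $t_i$. In our case,
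write the conditional covariance matrix of $(\vect V,\vect S)$ given
$(\vect Y_t,\vect W_u)$ as
$\bigl(\begin{smallmatrix}A&C\\C\tp&B\end{smallmatrix}\bigr)$. For
$t,u>0$,
\begin{equation}\label{eq:derivs}
  \begin{gathered}
    n\,\partial_tF=\E\tr A,\qquad n\,\partial_uF=\E\tr B,\\
    n\,\partial_t^2F=-\E\|A\|^2,\qquad
    n\,\partial_u^2F=-\E\|B\|^2,\qquad
    n\,\partial_t\partial_uF=-\E\|C\|^2 .
  \end{gathered}
\end{equation}
By the Schur product theorem $F$ is jointly concave. Moreover
$\partial_t^2F+(\partial_tF)^2\le0$ by the Cauchy--Schwarz inequality,
so $e^F$ is concave in $t$. This is a form of Costa's inequality
\cite{costa}.

Consider first the concave function $\Lambda(u)=F(P-u,u)-\ln(1+P)$ on
$[0,P]$. By \eqref{eq:Fbounds}, \eqref{eq:noisier} and the definition
of $\epsilon$,
\begin{equation*}
  \Lambda(0)\ge\ln\frac{D^*}{d(f)}\ge-K\epsilon u_0,\qquad
  \Lambda(u_0)\le u_0(d_{P-u_0}-D^*)\le K\epsilon u_0 .
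\end{equation*}
Concavity gives $\Lambda(u)\le K\epsilon$ for all $u\in[u_0,P]$.

Now fix such a $u$ and consider the concave function
$G(t)=e^{F(t,u)}-(1+t+u)$. It satisfies
\begin{equation*}
  G(0)=0,\qquad G(P-u)\le K\epsilon,\qquad
  G(P)\ge\frac1{d(f)}-\frac1{D^*}\ge-K\epsilon .
\end{equation*}
Interpolating between $0$ and $P$, and extrapolating from $P-u$ and
$P$, we obtain
\begin{equation*}
  -K\epsilon\le G(t)\le K\epsilon/u,\qquad 0\le t\le P-u .
\end{equation*}
Put $h=\epsilon^{1/4}=\eta^4$. Since $\epsilon$ is small and at least
$n^{-1/20}$, we have $u_0\le h\le P/4$. Therefore
\begin{equation}\label{eq:square}
  |F(t,u)-\ln(1+t+u)|\le Kh^3,\qquad (t,u)\in[h,2h]^2 .
\end{equation}

\subsection{Extracting the orthogonal matrices}

Fix a smooth probability density $\psi$ supported in $[1,2]$. Draw
$(t,u)$, independently of everything else, with density
$h^{-2}\psi(t/h)\psi(u/h)$. Integrating by parts and using
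\eqref{eq:square}, we see that each first or second derivative of
$F-\ln(1+t+u)$ has average $O(h)$. With the expectations now also
taken over $(t,u)$, \eqref{eq:derivs} shows that each of
\begin{equation*}
  \E\tr A,\quad \E\tr B,\quad \E\|A\|^2,\quad \E\|B\|^2,\quad
  \E\|C\|^2
\end{equation*}
equals $n(1+O(h))$. In particular,
$\E\|A-I\|^2+\E\|B-I\|^2\le Khn$.

Choose measurably a singular value decomposition
$C=\sum_{i=1}^nc_i\vect a_i\vect b_i\tp$, and let
$O=\sum_i\vect a_i\vect b_i\tp$. Since the covariance matrix is
positive semidefinite,
\begin{equation*}
  0\le c_i\le1+e_i,\qquad
  e_i\triangleq\tfrac12\vect a_i\tp(A-I)\vect a_i
  +\tfrac12\vect b_i\tp(B-I)\vect b_i ,
\end{equation*}
and $\E\sum_ie_i^2\le Khn$. Multiplying by $c_i$, summing, and using
the Cauchy--Schwarz inequality gives
\begin{equation*}
  \E\sum_ic_i\ge\E\|C\|^2-\E\sum_ic_ie_i\ge n(1-K\sqrt h).
\end{equation*}
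The conditional means $\hat{\vect V}$ and $\hat{\vect S}$ given
$(\vect Y_t,\vect W_u)$ satisfy
$\E\|\hat{\vect V}\|^2\le n-\E\tr A\le Khn$ and, likewise,
$\E\|\hat{\vect S}\|^2\le Khn$. Hence
\begin{equation}\label{eq:VOS}
  \E\|\vect V-O\vect S\|^2
  =\E\Bigl[\tr A+\tr B-2\sum_ic_i\Bigr]
  +\E\|\hat{\vect V}-O\hat{\vect S}\|^2\le K\eta^2n .
\end{equation}
Fix a pair $(t,u)\in[h,2h]^2$ for which \eqref{eq:VOS} holds. The
matrix $O$ is then a function of $\Omega=(\vect Y_t,\vect W_u)$, and
$I(\vect S;\Omega)\le2hn$ by \eqref{eq:Fbounds}.

It remains to replace $O(\Omega)$ by a list, which we do by the usual
covering argument \cite[Sec.~9.3]{gallager}. Say that $\omega$
\emph{covers} $\vect s$ if
$\|f(\vect s)-\sqrt P\,O(\omega)\vect s\|^2\le\eta nP$ and the
information density of $(\vect s,\omega)$ is at most $\eta n/2$. The
positive part of the information density has mean at most $2hn+1$. So,
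by Markov's inequality and \eqref{eq:VOS}, $\Omega$ covers $\vect S$
with probability at least $1-K\eta$. Let $p(\vect s)$ be this
probability conditional on $\vect S=\vect s$. An independent copy of
$\Omega$ covers $\vect s$ with probability at least
$p(\vect s)e^{-\eta n/2}$. The probability that none of
$k=\lfloor e^{\eta n}\rfloor$ independent copies covers $\vect s$ is
thus at most
\begin{equation*}
  \bigl(1-p(\vect s)e^{-\eta n/2}\bigr)^k
  \le1-p(\vect s)+\exp\bigl(-ke^{-\eta n/2}\bigr).
\end{equation*}
The average of the right-hand side over $\vect S$ is at most $K\eta$.
Some realization of the copies therefore satisfies \eqref{eq:list},
and Theorem~\ref{thm:list} is proved.

\subsection{The consequence for superposition}

Suppose that a rate-$\rho$ superposition sequence has excess
distortion $o(\lambda_n)$ along a subsequence. Then \eqref{eq:list}
holds with $\eta\to0$. Since $\alpha<\sqrt P$, the singular values of
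$\sqrt P\,O_m-\alpha_nI$ are bounded away from zero. With probability
tending to one, $\vect S$ is therefore within distance
$K\sqrt{\eta n}$ of one of the points
\begin{equation*}
  (\sqrt P\,O_m-\alpha_nI)^{-1}\beta_n\vect u,
\end{equation*}
where $\vect u$ ranges over the codebook. There are at most $e^{Kn}$
such points. A ball of this radius has Gaussian measure at most
$(2\pi)^{-n/2}$ times its volume, and hence at most $(K\eta)^{n/2}$.
The total measure tends to zero, a contradiction. This completes the
proof of Theorem~\ref{thm:super}. It also shows that an excess
distortion of $O(\lambda_n)$ does not suffice for \eqref{eq:list} to
hold with $\eta\to0$.

\section{The Cost of Nonlinearity}

We now prove parts (b) and (c) of Theorem~\ref{thm:main}. A nonlinear
encoder must use matrices from its list that are far apart. Confusing
them at the receiver is so costly that it may only happen with
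probability about $1/n$. We first determine how far from $Q$ output
distributions must be in order to be so distinguishable.

\subsection{The overlap of two output distributions}

\begin{lemma}\label{lem:overlap}
  Let $\mu_1,\mu_2,\dots$ be finitely many output densities of the
  channel, each induced by a bounded random input. There are vectors
  $\vect v_j$ in a Hilbert space $\mathcal H$ such that
  $\|\vect v_j\|_{\mathcal H}^2=2D(\mu_j\|Q)$ and, for all $j,k$,
  \begin{equation*}
    \int\min\{\mu_j,\mu_k\}\,d\vect y
    \ge\exp\Bigl(-\frac{x^2}2-3x\Bigr),\qquad
    x=\frac{\sqrt{1+P}}2\,\|\vect v_j-\vect v_k\|_{\mathcal H}.
  \end{equation*}
\end{lemma}

In \cite{eldanlee} and \cite{lehec16} the F\"ollmer drift of a
semi-log-convex density is perturbed along itself. We follow their
method, but perturb it toward the drift of a second density.

\begin{IEEEproof}
  Divide the output by $\sqrt{1+P}$, so that $Q$ becomes standard
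  Gaussian. The density of the $j$-th law with respect to $Q$ then has
  the form
  \begin{equation*}
    \chi_j(\vect y)=e^{-P\|\vect y\|^2/2}
    \int e^{\inner{\vect y}{\vect z}}\,\xi_j(d\vect z),
  \end{equation*}
  with a finite, compactly supported measure $\xi_j$. In particular,
  \begin{equation}\label{eq:semiconvex}
    \nabla^2\ln\chi_j\succeq-PI .
  \end{equation}

  Let $(\vect B_t)_{0\le t\le1}$ be a standard Brownian motion in
  $\Reals^n$. Let $\mathcal H$ be the space of progressively
  measurable drifts $\vect a$ with
  $\|\vect a\|_{\mathcal H}^2=\E\int_0^1\|\vect a(t)\|^2dt<\infty$.
  For $\vect a\in\mathcal H$ put
  \begin{equation*}
    \vect Y^{\vect a}=\vect B_1+\int_0^1\vect a\,dt,\qquad
    \mathcal L^{\vect a}=\exp\Bigl(-\int_0^1\inner{\vect a}{d\vect B}
    -\frac12\int_0^1\|\vect a\|^2dt\Bigr).
  \end{equation*}
  For every measurable $g\ge0$,
  \begin{equation}\label{eq:girsanov}
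    \E\bigl[g(\vect Y^{\vect a})\mathcal L^{\vect a}\bigr]
    \le\int g\,dQ .
  \end{equation}
  To see this, switch the drift off when its accumulated energy
  reaches a given level. Girsanov's theorem then gives equality.
  Almost surely the drift is unchanged once the level is large enough,
  so Fatou's lemma gives \eqref{eq:girsanov}.

  Let $\chi_{j,t}(\vect y)=\E\chi_j(\vect y+\vect B_{1-t})$. A
  Gaussian integration shows that $\chi_{j,t}$ has the same form as
  $\chi_j$, with $P$ and the support of $\xi_j$ divided by $1+P(1-t)$.
  Thus $\nabla\ln\chi_{j,t}$ is Lipschitz and of linear growth,
  uniformly in $t$. The equations
  \begin{equation*}
    d\vect M_j(t)=d\vect B_t+\vect v_j(t)\,dt,\qquad
    \vect v_j(t)=\nabla\ln\chi_{j,t}(\vect M_j(t)),\qquad
    \vect M_j(0)=\vect 0,
  \end{equation*}
  therefore have unique strong solutions, all driven by the same
  $\vect B$. The drift $\vect v_j$ is F\"ollmer's, and it has the
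  following properties \cite{lehec13}, \cite[Sec.~2.2]{eldanlee}: the
  vector $\vect Y^{\vect v_j}$ has law $\chi_j\,dQ$,
  \begin{equation}\label{eq:follmer}
    \|\vect v_j\|_{\mathcal H}^2=2D(\mu_j\|Q),\quad\text{and}\quad
    \chi_j(\vect Y^{\vect v_j})\mathcal L^{\vect v_j}=1
    \ \text{almost surely}.
  \end{equation}

  Write
  $\Phi_j(\vect a)=\ln(\chi_j(\vect Y^{\vect a})\mathcal L^{\vect a})$.
  Let $\vect w=(\vect v_k-\vect v_j)/2$ and
  $R=(1+P)\int_0^1\|\vect w\|^2dt$, so that $\E R=x^2$. By
  \eqref{eq:semiconvex}, \eqref{eq:follmer} and
  $\|\int_0^1\vect w\,dt\|^2\le\int_0^1\|\vect w\|^2dt$, we have for
  every real $s$
  \begin{equation}\label{eq:taylor}
    \Phi_j(\vect v_j+s\vect w)\ge sN_j-\frac{s^2}2R,
  \end{equation}
  where
  \begin{equation*}
    N_j=\Bigl\langle\nabla\ln\chi_j(\vect Y^{\vect v_j}),
    \int_0^1\vect w\,dt\Bigr\rangle
    -\int_0^1\inner{\vect w}{d\vect B}
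    -\int_0^1\inner{\vect v_j}{\vect w}\,dt .
  \end{equation*}
  By \eqref{eq:girsanov}, $\E e^{\Phi_j(\vect a)}\le1$ for every
  $\vect a$. Applying \eqref{eq:taylor} with $s$ and $-s$ thus gives
  $\E\exp(s|N_j|-s^2R/2)\le2$ for $s>0$. Jensen's inequality yields
  $\E|N_j|\le(\ln2)/s+sx^2/2$, and hence $\E|N_j|\le x\sqrt{2\ln2}$.
  The same holds for the variable $N_k$ obtained by exchanging $j$ and
  $k$.

  Finally, apply \eqref{eq:girsanov} to $g=\min\{\chi_j,\chi_k\}$ and
  $\vect a=(\vect v_j+\vect v_k)/2$. By \eqref{eq:taylor} with $s=1$
  and Jensen's inequality,
  \begin{equation*}
    \int\min\{\chi_j,\chi_k\}\,dQ
    \ge\E\exp\bigl(-|N_j|-|N_k|-R/2\bigr)\ge e^{-3x-x^2/2}.
  \end{equation*}
\end{IEEEproof}

\subsection{The receiver can identify the matrix}

For part (b) we may pass to a subsequence along which the lower limit
is attained, and assume it finite. So in both (b) and (c) we have
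$\delta\le K\ln n$, and for large $n$ Theorem~\ref{thm:list} applies
with $\eta=n^{-1/320}$. Put
\begin{equation*}
  \ell=\ln n,\qquad r=\ell^{-8},
\end{equation*}
and note that $\eta=o(r^2)$. Let $M=M(\vect S)$ be the first index
attaining the minimum in \eqref{eq:list}. The event
\begin{equation*}
  \mathcal G=\bigl\{\|\vect S\|\le2\sqrt n,\
  \|\vect X-\sqrt P\,O_M\vect S\|^2\le\eta nP\bigr\}
\end{equation*}
depends only on $\vect S$ and has probability $1-o(1)$.

With $\kappa=\sqrt P/(1+P)$, define
\begin{equation*}
  \vect R_m=\vect S-\kappa O_m\tp\vect Y,\qquad
  \vect G_m=\phi(\vect Y)-\kappa O_m\tp\vect Y .
\end{equation*}
Let $\hat M=\hat M(\vect Y)$ minimize $\|\vect G_m\|$. We claim that
\begin{equation}\label{eq:identify}
  \Pr\bigl[\mathcal G,\ \|O_M-O_{\hat M}\|>K\sqrt{rn}\bigr]
  \le K\ell^{17}/n .
\end{equation}

Let $P_m$ be the law that $(\vect S,\vect Y)$ would have if the input
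were $\sqrt P\,O_m\vect S$; the function $\phi$ remains that of $f$.
Under $P_m$ we have $\vect Y\sim Q$, and
$\vect R_m\sim\mathcal N(\vect 0,D^*I)$ is independent of $\vect Y$.
Each of the following inequalities therefore fails with
$P_m$-probability at most $e^{-nr^2/8}$:
\begin{align}
  \|\vect R_m\|^2&\ge nD^*(1-r),\label{eq:t1}\\
  \inner{\vect R_m}{\vect G_m}&\le r\sqrt n\,\|\vect G_m\|,
  \label{eq:t2}\\
  \|(O_m-O_k)\tp\vect Y\|&\ge\|O_m-O_k\|-2-r\sqrt n
  \qquad\text{(one for each $k$)}.\label{eq:t3}
\end{align}
For \eqref{eq:t3} we use Gaussian concentration: if $H$ has operator
norm at most $2$, then $\|H\vect Z\|$ is a $2$-Lipschitz function of
$\vect Z$ whose mean lies between $\|H\|-2$ and $\|H\|$.

Let $\mathcal E_m$ be the event that one of these inequalities fails.
On $\mathcal G\cap\{M=m\}$ the true input differs from
$\sqrt P\,O_m\vect S$ by a vector of squared norm at most $\eta nP$.
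Given such a source sequence, the likelihood ratio of the true output
law to the one under $P_m$ has second moment at most $e^{\eta nP}$. By
the Cauchy--Schwarz inequality, for large $n$,
\begin{equation*}
  \sum_m\Pr[\mathcal G,\,M=m,\,\mathcal E_m]
  \le e^{\eta n}\bigl(e^{\eta nP}(e^{\eta n}+2)e^{-nr^2/8}\bigr)^{1/2}
  \le\frac1n .
\end{equation*}
By Lemma~\ref{lem:slack}, except with probability $K\ell^{17}/n$ we
also have
\begin{equation*}
  \|\vect R_M-\vect G_M\|^2=\|\vect S-\phi(\vect Y)\|^2\le nD^*(1+r).
\end{equation*}
With \eqref{eq:t1} and \eqref{eq:t2} this gives
$\|\vect G_M\|^2-2r\sqrt n\,\|\vect G_M\|\le2rn$. Hence
$\|\vect G_{\hat M}\|\le\|\vect G_M\|\le K\sqrt{rn}$. Since
$\vect G_{\hat M}-\vect G_M=\kappa(O_M-O_{\hat M})\tp\vect Y$,
inequality \eqref{eq:t3} now gives \eqref{eq:identify}.

\subsection{Reducing the list to a few labels}

Let $M'=M(\vect S')$, where $\vect S'$ is an independent copy of
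$\vect S$, and let
\begin{equation*}
  \pi_n=\Pr\bigl[\|O_M-O_{M'}\|>\sqrt n/\ell\bigr].
\end{equation*}
We shall show that
\begin{equation}\label{eq:cost}
  \frac{(1+P)\,\delta}{\ln n}\ge2\pi_n-o(1).
\end{equation}
The entropy of $M$ may be much larger than $\ln n$, so we first
replace $M$ by a coarser label.

Draw an independent matrix $\Gamma$ with IID $\mathcal N(0,1/n)$
entries, and set $\theta_m=\tr(\Gamma\tp O_m)$. Then $\theta_m$ is
standard Gaussian, and $\theta_m-\theta_k$ is Gaussian with variance
$\|O_m-O_k\|^2/n$. Using \eqref{eq:identify} and $\sqrt r=\ell^{-4}$
for the first bound, we obtain
\begin{align}
  \Pr\bigl[\mathcal G,\ |\theta_M-\theta_{\hat M}|\ge\ell^{-2}/2\bigr]
  &\le K\ell^{17}/n,\label{eq:p1}\\
  \Pr\bigl[|\theta_M|>\ell\bigr]&\le K/\ell^2,\label{eq:p2}\\
  \Pr\bigl[\|O_M-O_{M'}\|>\sqrt n/\ell,\
  |\theta_M-\theta_{M'}|\le2\ell^{-2}\bigr]&\le K/\ell .\label{eq:p3}
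\end{align}
By Markov's inequality we can fix $\Gamma$ so that all three bounds
hold, with $K$ multiplied by four.

Define the label $L=L(\vect S)$ to be $\lfloor\ell^2\theta_M\rfloor$
if $\mathcal G$ occurs and $|\theta_M|\le\ell$, and to be an erasure
otherwise. It takes at most $2\ell^3+3$ values. Let $p_j=\Pr[L=j]$,
and let $\mu_j$ be the density of $\vect Y$ given $L=j$. By
Lemma~\ref{lem:slack},
\begin{equation}\label{eq:budget}
  \sum_jp_jD(\mu_j\|Q)=D(P_{\vect Y}\|Q)+I(L;\vect Y)
  \le\delta+O(\ln\ln n).
\end{equation}

Call $j$ \emph{heavy} if it is not the erasure and $p_j\ge\ell^{-4}$.
By \eqref{eq:p2} and the number of labels, $L$ is heavy with
probability $1-o(1)$. Call an ordered pair $(j,k)$ \emph{separated} if
both labels are heavy and $|j-k|\ge2$. By \eqref{eq:p3}, the sum of
$p_jp_k$ over the separated pairs is at least $\pi_n-o(1)$.

For a separated pair with $j<k$, test $\mu_j$ against $\mu_k$ by
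comparing $\ell^2\theta_{\hat M}$ with $j+3/2$. By \eqref{eq:p1}, each
of the two error probabilities is at most $K\ell^{21}/n$. Thus
$\int\min\{\mu_j,\mu_k\}\,d\vect y\le K\ell^{21}/n$. The input is
bounded on $\mathcal G$, so Lemma~\ref{lem:overlap} applies to the
heavy labels. It gives, uniformly over the separated pairs,
\begin{equation*}
  \|\vect v_j-\vect v_k\|_{\mathcal H}^2\ge\frac{(8-o(1))\ln n}{1+P}.
\end{equation*}
Summing over heavy labels only, and using \eqref{eq:budget}, we get
\begin{equation*}
  2\delta+O(\ln\ln n)\ge\sum_jp_j\|\vect v_j\|_{\mathcal H}^2
  \ge\frac12\sum_{j,k}p_jp_k\|\vect v_j-\vect v_k\|_{\mathcal H}^2
  \ge\frac{(4\pi_n-o(1))\ln n}{1+P},
\end{equation*}
which is \eqref{eq:cost}.

\subsection{Completing the proof}

It remains to compare $\pi_n$ with the nonlinearity. The complement of
$\mathcal G$ contributes $o(n)$ to $\E\|\vect S\|^2$. The event
$\mathcal G$ therefore contributes $nP-o(n)$ to $\E\|\vect X\|^2$, and
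by the power constraint its complement contributes $o(n)$. Hence
\begin{equation}\label{eq:L2}
  \E\|\vect X-\sqrt P\,O_M\vect S\|^2=o(n).
\end{equation}
Next, let $H_m$ be matrices of operator norm at most $2$, indexed by
the list. By Gaussian concentration,
$\|H_m\vect S\|\le\|H_m\|+r\sqrt n$ holds for all $m$ at once, except
with probability $e^{\eta n-nr^2/8}$. Since always
$\|H_M\vect S\|\le2\|\vect S\|$, it follows that
\begin{equation}\label{eq:frob}
  \E\|H_M\vect S\|^2\le\E\|H_M\|^2+o(n).
\end{equation}

Take the matrix $\sqrt P\,\E O_M$ in the definition of $\nu(f_n)$, and
$H_m=O_m-\E O_M$ in \eqref{eq:frob}. With \eqref{eq:L2} we obtain
\begin{equation*}
  \nu(f_n)\le\frac1n\E\|O_M-\E O_M\|^2+o(1)
  =\frac1{2n}\E\|O_M-O_{M'}\|^2+o(1).
\end{equation*}
Let $\Xi=\min\{\|O_M-O_{M'}\|^2,\|O_M+O_{M'}\|^2\}$. By the
parallelogram law, $\|O_M-O_{M'}\|^2+\Xi\le4n$. Outside the event
defining $\pi_n$, this sum is at most $2n/\ell^2$. Together with
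\eqref{eq:cost}, this gives
\begin{equation*}
  \nu(f_n)+\frac{\E\Xi}{2n}\le2\pi_n+o(1)
  \le\frac{(1+P)^2}2\,\frac n{\ln n}\bigl(d(f_n)-D^*\bigr)+o(1).
\end{equation*}
Part (b) follows.

If \eqref{eq:extremal} holds, the same inequality gives $\E\Xi=o(n)$.
Fixing a suitable value of $M'$, we find a matrix $O^{(n)}$ in the
list and a sign $J_n$, depending on $\vect S$ only through $M$, such
that $\E\|O_M-J_nO^{(n)}\|^2=o(n)$. Part (c) now follows from
\eqref{eq:L2} and \eqref{eq:frob}.

\section{Conclusion}

For a Gaussian source and a Gaussian channel of equal bandwidths and
fixed signal-to-noise ratio, uncoded transmission is isolated among
the asymptotically optimal schemes once the speed of convergence is
taken into account. A fixed nonlinearity $\nu>0$ costs an excess
distortion of at least $(2\nu+o(1))(1+P)^{-2}(\ln n)/n$, which is the
price of sending one sign with error probability $1/n$. Superimposing
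a quantizer of fixed positive rate below capacity costs at least a
constant times $\sqrt{(\ln n)/n}$. Both bounds are attained, the first
with its constant and the second in its order.

\begin{thebibliography}{99}

\bibitem{goblick} T.~J. Goblick, ``Theoretical limitations on the
  transmission of data from analog sources,'' \emph{IEEE Trans.\ Inf.\
  Theory}, vol.~11, 1965.

\bibitem{blt} S.~Bross, A.~Lapidoth, and S.~Tinguely, ``Superimposed
  coded and uncoded transmissions of a Gaussian source over the
  Gaussian channel,'' arXiv:cs/0601028.

\bibitem{tian} C.~Tian and S.~Shamai, ``A unified coding scheme for
  hybrid transmission of Gaussian source over Gaussian channel,'' in
  \emph{Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory}, 2008.

\bibitem{wilson} M.~P. Wilson, K.~Narayanan, and G.~Caire, ``Joint
  source channel coding with side information using hybrid digital
  analog codes,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, 2010.

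\bibitem{gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code,
  or not to code: Lossy source-channel communication revisited,''
  \emph{IEEE Trans.\ Inf.\ Theory}, vol.~49, 2003.

\bibitem{akyol} E.~Akyol, K.~Viswanatha, K.~Rose, and T.~Ramstad, ``On
  zero delay source-channel coding,'' arXiv:1302.3660.

\bibitem{kostina} V.~Kostina and S.~Verd\'u, ``Lossy joint
  source-channel coding in the finite blocklength regime,''
  arXiv:1209.1317.

\bibitem{kop} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower
  bound on the expected distortion of joint source-channel coding,''
  arXiv:1902.07979.

\bibitem{rfz} Z.~Reznic, M.~Feder, and R.~Zamir, ``Distortion bounds
  for broadcasting with bandwidth expansion,'' \emph{IEEE Trans.\
  Inf.\ Theory}, vol.~52, 2006.

\bibitem{eldanlee} R.~Eldan and J.~R. Lee, ``Regularization under
  diffusion and anti-concentration of the information content,''
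  arXiv:1410.3887.

\bibitem{lehec16} J.~Lehec, ``Regularization in $L_1$ for the
  Ornstein--Uhlenbeck semigroup,'' \emph{Ann.\ Fac.\ Sci.\ Toulouse
  Math.}, vol.~25, 2016.

\bibitem{li} C.~T. Li and V.~Anantharam, ``A unified framework for
  one-shot achievability via the Poisson matching lemma,'' \emph{IEEE
  Trans.\ Inf.\ Theory}, vol.~67, 2021.

\bibitem{pv} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of
  good channel codes with nonvanishing error probability,''
  \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, 2014.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information
  and minimum mean-square error in Gaussian channels,'' \emph{IEEE
  Trans.\ Inf.\ Theory}, vol.~51, 2005.

\bibitem{payaro} M.~Payar\'o and D.~P. Palomar, ``Hessian and
  concavity of mutual information, differential entropy, and entropy
  power in linear vector Gaussian channels,'' arXiv:0903.1945.

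\bibitem{costa} M.~H.~M. Costa, ``A new entropy power inequality,''
  \emph{IEEE Trans.\ Inf.\ Theory}, vol.~31, 1985.

\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and
  Reliable Communication}. Wiley, 1968.

\bibitem{lehec13} J.~Lehec, ``Representation formula for the entropy
  and functional inequalities,'' \emph{Ann.\ Inst.\ H.\ Poincar\'e
  Probab.\ Statist.}, vol.~49, 2013.

\end{thebibliography}

\end{document}
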